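\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmic,float}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\begin{document}

\title{Nesterov's dichotomy with an Order Oracle:\\
A short proof of convergence on a square}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Nesterov's dichotomy with an Order Oracle: a short proof}
\institute{}
\maketitle

\begin{abstract}
Chervonenkis, Krasnov, Gasnikov and Lobanov estimated the cost of minimizing a
convex function on a square by noisy comparisons. We give a short proof of their
two theorems on the square. Each cut is handled by the monotonicity of one partial
derivative, and each line search by examining one comparison. The proof tolerates
less accurate line searches and removes a logarithm from the restriction on the
noise. The original argument tacitly assumes that the derivative vanishes at the
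minimizers of the line searches. We need only part of this assumption, or, in its
place, an interior global minimum. We show that without any such condition the
printed statements are false, and that the complexity theorem then holds with an
additional error proportional to the noise level.
\end{abstract}

\section{Introduction}

In some optimization problems, for example those based on human preferences, one
can learn only which of two points is better. Even this answer may be wrong when
the two values are close. The Order Oracle of Lobanov et al. (2024) \cite{LGK}
models this situation.

Comparisons suffice for one-dimensional search, as has been known since Kiefer
(1953) \cite{Kiefer}. Jamieson et al. (2012) \cite{JNR} used such searches for
strongly convex functions of many variables. Richt\'arik and Mahran (2026)
\cite{RM} solve planar subproblems with exact comparisons by the ellipsoid method.
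Nesterov proposed another approach in the plane: halve a square repeatedly, using
a line search and the direction of the gradient. Pasechnyuk and Stonyakin (2019)
\cite{PS} analyzed it, and Alkousa et al. (2023) \cite{AGG} extended it to
hypercubes. Chervonenkis et al. (2024) \cite{CKGL} replaced the gradient by a second
line search and obtained the bound $O(\log(MR/\varepsilon)\log(MR/\Delta))$ on the
number of comparisons (see Section~\ref{sec:def} for the notation).

We reprove their main results, Theorems 2 and 3 of \cite{CKGL}, under the same
numbers. The original proof of Theorem 2 argues by contradiction and has two cases,
each based on a triangle of gradient vectors. Here it is replaced by one direct
inequality, \eqref{eq:key}. The original proof of Theorem 3 also sums the errors of
all steps of a line search and converts the total into a distance. We bound the
distance directly from a single step.

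The plan of bounding the loss at each cut and summing a geometric series comes
from \cite{PS,CKGL}. The component of the gradient normal to a cut also appears in
the first-order analysis of \cite{AGG}. The principle that golden section search is
reliable until it reaches the resolution set by the noise is classical
\cite[Chapter~5]{Brent}. No result of these works is used in the proofs below.

\section{Definitions and notation}\label{sec:def}

Let $\Pi\subset\mathbb R^2$ be a square with side $R$, parallel to the axes. The
function $f$ is convex and differentiable on $\Pi$, its minimum there is $f^*$, and
\[
|f(x)-f(y)|\leq M\|x-y\|,\qquad \|\nabla f(x)-\nabla f(y)\|\leq L\|x-y\|.
\]
It is \emph{$\mu$-strongly convex} if $f-\frac\mu2\|\cdot\|^2$ is convex. The oracle
returns
\[
\psi(x,y)=\operatorname{sign}\bigl(f(x)-f(y)+\xi(x,y)\bigr),\qquad |\xi(x,y)|\leq\Delta,
\]
with ties broken by any fixed rule. Thus the point it prefers is worse than the
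other by at most $\Delta$. A line search has \emph{accuracy $\delta$} if its output
is within distance $\delta$ of a minimizer of $f$ on the searched segment.

As in \cite{CKGL}, put
\[
\phi=\frac{1+\sqrt5}{2},\qquad C=\frac{eRM\ln\phi}{2\phi},\qquad
n_0=\log_\phi\frac{C}{e\Delta}.
\]
The number $n_0$ serves as a number of steps, so we take $n_0\geq0$. Numbers of
steps are rounded up to nonnegative integers.

\section{Main algorithms}

Two algorithms are involved. The golden ratio method (Section~\ref{sec:grm})
searches a segment. The method on a square (Section~\ref{sec:square}) calls a line
search four times per iteration. We follow their verbal descriptions in
\cite{CKGL}, since the pseudocode there has misprints.

The claim of \cite{CKGL} is that $n=\log_2(MR\sqrt2/\varepsilon)$ iterations on the
square give error at most $\varepsilon$ in two settings. In Theorem 2 of that
paper, the line searches have accuracy
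\begin{equation}\label{eq:olddelta}
\delta=\frac{\varepsilon}{2(2+\sqrt{10})LR}.
\end{equation}
In its Theorem 3, $f$ is $\mu$-strongly convex, each line search consists of $n_0$
golden ratio steps, and
\begin{equation}\label{eq:oldeps}
\varepsilon\geq 2(2+\sqrt{10})LR\sqrt{\frac{2\phi\Delta\log_\phi(C/\Delta)}{\mu}}.
\end{equation}
Both rely on an unstated assumption about the endpoints of the segments. We make
it explicit in Section~\ref{sec:square} and examine its role in
Section~\ref{sec:boundary}.

\section{Golden ratio method}\label{sec:grm}

\emph{Algorithm description.} A step compares two symmetric points of the current
interval and removes the end piece beyond the point reported to be worse.

\begin{algorithm}[H]
\caption{Golden ratio method on $[a,b]$}\label{alg:grm}
\begin{algorithmic}[1]
\FOR{$i=1,\dots,m$}
\STATE $s\gets b-(b-a)/\phi$, \quad $t\gets a+(b-a)/\phi$
\STATE \textbf{if} $\psi(s,t)=+1$ \textbf{then} $a\gets s$ \textbf{else} $b\gets t$
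\ENDFOR
\STATE \textbf{return} $(a+b)/2$
\end{algorithmic}
\end{algorithm}

Each step divides the length by $\phi$, and the compared points satisfy
\begin{equation}\label{eq:golden}
s+t=a+b,\qquad t-s=\frac{b-a}{\phi^3},\qquad s-a=\frac{b-s}{\phi}.
\end{equation}

\begin{theorem}\label{th:line}
Let $f$ be $\mu$-strongly convex and $M$-Lipschitz on a segment of length
$\ell\leq R$. With $m\geq n_0$ steps, Algorithm~\ref{alg:grm} has accuracy
$\delta_0=\phi^2\sqrt{2\Delta/\mu}$.
\end{theorem}

\begin{proof}
Place the origin at the minimizer, and let $x$ be the output.

Suppose that some step removes the origin. By symmetry, we may assume that this step
replaces $[a,b]$ by $[s,b]$, with $a\leq0<s$. Since $f'(0)\geq0$, we have
$f'(u)\geq\mu u$ for $u\geq0$. Also $|a|<s-a<b/\phi$. The oracle preferred $t$, so
\eqref{eq:golden} and $1-\phi^{-2}=\phi^{-1}$ give
\[
\Delta\geq f(t)-f(s)\geq\frac\mu2(t^2-s^2)=\frac{\mu(b^2-a^2)}{2\phi^3}
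\geq\frac{\mu b^2}{2\phi^4}.
\]
Hence $0<x\leq b\leq\delta_0$, whatever the oracle answers afterwards.

If the origin is never removed, then $|x|\leq R/(2\phi^{n_0})=\phi\Delta/(M\ln\phi)$.
Moreover $|x|\leq\ell/2\leq M/\mu$, because $f'$ grows by at least $\mu\ell$ along
the segment and $|f'|\leq M$. Multiplying the two bounds gives
$x^2\leq\phi\Delta/(\mu\ln\phi)<\delta_0^2$. \qed
\end{proof}

\section{Method for finding the minimum on a square}\label{sec:square}

\emph{Algorithm description.} The basic operation is a \emph{cut} of a rectangle
$P$ along a midline. An iteration consists of a horizontal and a vertical cut.

\begin{algorithm}[H]
\caption{Dichotomy on the square $\Pi$}\label{alg:square}
\begin{algorithmic}[1]
\STATE $P\gets\Pi$
\FOR{$j=1,\dots,n$}
\FOR{the horizontal and then the vertical direction}
\STATE $A\gets$ result of a line search on the midline of $P$ in this direction
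\STATE $B\gets$ result of a line search on the perpendicular chord of $P$ through $A$
\STATE $P\gets$ a closed half of $P$, bounded by the midline, that contains $B$
\ENDFOR
\ENDFOR
\STATE \textbf{return} the center $\hat x$ of $P$
\end{algorithmic}
\end{algorithm}

Let the line searches have accuracy $\delta$, and let $A^*$ and $B^*$ be exact
minimizers on the two segments within distance $\delta$ of $A$ and $B$. For a given
cut, let $2h$ be the length of the perpendicular chord. Let $g$ be the positive part
of the derivative of $f$ at $B^*$ along this chord, directed towards the retained
half.

Since $B^*$ minimizes $f$ on the chord, $g=0$ unless $B^*$ is the endpoint of the
chord in the discarded half. In that exceptional case $h\leq\|B-B^*\|\leq\delta$.
The proof in \cite{CKGL} excludes it by treating the gradient at a minimizer on a
segment as orthogonal to the segment. In particular, its step 2(b) uses the
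following property.
\begin{itemize}
\item[(S)] Whenever $B^*$ lies outside the retained half, $\nabla f(B^*)$ is
orthogonal to the chord.
\end{itemize}
Under (S), every cut has $g=0$. We also allow an alternative that does not depend on
the run of the algorithm.
\begin{itemize}
\item[(G)] $\|\nabla f\|\leq\frac32LR$ on $\Pi$.
\end{itemize}
Condition (G) holds if the minimum over $\Pi$ is attained at an interior point,
since then $\|\nabla f\|\leq\sqrt2LR$. It can be arranged for every $f$ by
increasing $L$ to $\max\{L,2M/(3R)\}$.

\begin{lemma}\label{l:cut}
If a cut replaces $P$ by $Q$, then $\min_Qf-\min_Pf\leq(\sqrt2L\delta+g)h$.
\end{lemma}

\begin{proof}
Choose coordinates in which the midline is $x_2=0$ and $Q$ is the upper half. Let
$W$ be the lower of the points $A$ and $B^*$. Since $B$ is not below $A$, we have
$\|W-A\|\leq\delta$, and so $\|W-A^*\|\leq\sqrt2\delta$. By convexity,
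$\partial_2f$ is nondecreasing along the chord. Therefore
\begin{equation}\label{eq:key}
\partial_2f(A^*)\leq\partial_2f(W)+\sqrt2L\delta
\leq\partial_2f(B^*)+\sqrt2L\delta\leq g+\sqrt2L\delta.
\end{equation}
Take $z\in P\setminus Q$, so that $-h\leq z_2<0$. Optimality of $A^*$ on the midline
gives $\partial_1f(A^*)(z_1-A_1^*)\geq0$, also when $A^*$ is an endpoint. By
convexity,
\[
f(z)\geq f(A^*)+\partial_2f(A^*)z_2\geq f(A^*)-(\sqrt2L\delta+g)h.
\]
As $A^*\in Q$, the lemma follows. \qed
\end{proof}

\begin{theorem}\label{th:square}
Assume \textup{(S)} or \textup{(G)}. Let the line searches have accuracy
$\delta\leq\varepsilon/(5\sqrt2LR)$; in particular, \eqref{eq:olddelta} suffices.
After $n\geq\log_2(MR\sqrt2/\varepsilon)$ iterations,
$f(\hat x)-f^*\leq\varepsilon$.
\end{theorem}

\begin{proof}
Both cuts of iteration $j$ have $h=R/2^j$, so the values of $h$ sum to less than
$2R$. Every point of the last square is within
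$R/(2^n\sqrt2)\leq\varepsilon/(2M)$ of $\hat x$. Summing Lemma~\ref{l:cut}, we get
\begin{equation}\label{eq:sum}
f(\hat x)-f^*\leq\frac\varepsilon2+2\sqrt2LR\delta+\sum_{\text{cuts}}gh.
\end{equation}
If every cut has $g=0$, this is at most $\varepsilon/2+2\varepsilon/5$. This proves
the theorem under (S).

Under (G), if some cut has $g>0$, stop the summation just before the first such
cut. The rectangle $P$ at that moment contains $\hat x$, has sides at most
$2h\leq2\delta$, and satisfies $\min_Pf-f^*\leq2\sqrt2LR\delta$. Hence
\[
f(\hat x)-f^*\leq2\sqrt2LR\delta+\tfrac32LR\cdot2\sqrt2\delta
=5\sqrt2LR\delta\leq\varepsilon. \qquad\qed
\]
\end{proof}

The oracle complexity follows by substituting $\delta=\delta_0$.

\begin{theorem}\label{th:oracle}
Let $f$ be $\mu$-strongly convex, and assume \textup{(S)} or \textup{(G)}. Let
\begin{equation}\label{eq:neweps}
\varepsilon\geq10\phi^2LR\sqrt{\Delta/\mu};
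\end{equation}
in particular, \eqref{eq:oldeps} suffices. With $n=\log_2(MR\sqrt2/\varepsilon)$
iterations and $n_0$ golden ratio steps per line search,
Algorithm~\ref{alg:square} achieves $f(\hat x)-f^*\leq\varepsilon$ using
\[
4\cdot\log_2\frac{MR\sqrt2}{\varepsilon}\cdot\log_\phi\frac{C}{e\Delta}
\]
comparisons (each logarithm rounded up).
\end{theorem}

\begin{proof}
By Theorem~\ref{th:line}, each of the $4n$ line searches has accuracy $\delta_0$.
Condition \eqref{eq:neweps} says that $\delta_0\leq\varepsilon/(5\sqrt2LR)$, so
Theorem~\ref{th:square} applies. Finally, the right side of \eqref{eq:oldeps} equals
$\kappa LR\sqrt{\Delta/\mu}$, where
\begin{equation}\label{eq:kappa}
\kappa=2(2+\sqrt{10})\sqrt{2\phi\,(n_0+1/\ln\phi)}>26.7>10\phi^2.
\end{equation}
Thus \eqref{eq:oldeps} implies \eqref{eq:neweps}. \qed
\end{proof}

\section{Minimum on the boundary}\label{sec:boundary}

The proofs above are complete without this section. Here we determine what happens
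when neither (S) nor (G) is assumed. First, the statements as printed in \cite{CKGL}
fail.

\begin{example}\label{ex}
Take $\Pi=[-1,1]^2$, $\Delta=2$, $M=100$ and $L=\mu<1$. For $\sigma=\pm1$ put
\[
f_\sigma(x)=\sigma x_2+\frac\mu2\|x\|^2,\qquad \xi_\sigma(x,y)=\sigma(y_2-x_2).
\]
The noise cancels the linear term, so the answers of the oracle do not depend on
$\sigma$. Any deterministic method therefore returns the same $\hat x$ for both
functions. For a sign with $\sigma\hat x_2\geq0$ we have $f_\sigma(\hat x)\geq0$,
while $f_\sigma(0,-\sigma)<-1/2$. The error thus exceeds $1/2=\Delta/4$.

Now let $\varepsilon=1/2$ and $\mu\to0$. The right side of \eqref{eq:oldeps} is a
constant times $\sqrt\mu$, so \eqref{eq:oldeps} holds for small $\mu$. The value
\eqref{eq:olddelta} tends to infinity, so every line search has the required
accuracy. Both printed statements would then promise error at most $1/2$.
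\end{example}

An additional error of order $\Delta$ is therefore unavoidable in the printed
Theorem~3. It is also the only correction needed.

\begin{proposition}\label{p:all}
Let $f$ be $\mu$-strongly convex and let \eqref{eq:oldeps} hold. Without
\textup{(S)} or \textup{(G)}, the algorithm of Theorem~\ref{th:oracle} achieves
$f(\hat x)-f^*\leq\varepsilon+66\Delta$.
\end{proposition}

\begin{proof}
If $n_0<4$, the error is at most
$\sqrt2MR=2\sqrt2\,\phi^{n_0+1}\Delta/\ln\phi<66\Delta$. Let $n_0\geq4$. Then
$\kappa>45>16\phi^2$ in \eqref{eq:kappa}, so $4\sqrt2LR\delta_0\leq\varepsilon/2$.
We use \eqref{eq:sum} with $\delta=\delta_0$; its derivation needed neither (S) nor
(G).

Consider the first horizontal cut with $g>0$, if there is one. The search on its
chord removes the endpoint $B^*$ at some step, since otherwise $B$ would lie
strictly inside the discarded half. The interval before that step contains $B^*$ and
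$B$, so its length is at least $h$. The slope of $f$ along the chord is at least $g$.
By \eqref{eq:golden}, the comparison at that step gives $gh/\phi^3\leq\Delta$.

The rectangle being cut has diameter at most $2\sqrt2h$, so on it
$|\partial_2f|\leq g+2\sqrt2Lh$. The later horizontal cuts have parameters
$h/2,h/4,\dots$. As $h\leq\min\{\delta_0,R/2\}$, all horizontal cuts together
contribute at most
\[
gh+(g+2\sqrt2Lh)h\leq2\phi^3\Delta+\sqrt2LR\delta_0
\]
to the sum in \eqref{eq:sum}. The same argument applies to the vertical cuts. Hence
\[
f(\hat x)-f^*\leq\frac\varepsilon2+4\sqrt2LR\delta_0+4\phi^3\Delta
\leq\varepsilon+17\Delta. \qquad\qed
\]
\end{proof}

\section{Conclusion}

The guarantees of \cite{CKGL} on a square follow from two observations. The slope of
$f$ across a cut is controlled by monotonicity along the second searched segment. A
golden ratio search can lose the minimizer only when its whole interval is already
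within $O(\sqrt{\Delta/\mu})$ of it. The algorithm and the number of comparisons are
unchanged. The constant $2(2+\sqrt{10})$ becomes $5\sqrt2$, and the logarithm
disappears from the restriction on the noise. With no assumption about the boundary,
the complexity theorem holds up to an additive $O(\Delta)$, which
Example~\ref{ex} shows cannot be omitted.

\end{document}
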